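# Finding and Certifying an Arm in PAC Bandits with Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the risk-constrained PAC bandit problem of (David *et al.* 2018). The learner must return an arm that nearly meets a quantile constraint and whose mean is nearly as high as that of any arm meeting it. We show that the known upper bound can overstate the sample complexity by a factor of order $K$, the number of arms. We introduce the complexity $\Gamma=\min_v\{v\ln(1/\delta)+W_v\}$, where $W_v$ is the cost of *finding* some arm that can be *certified* at cost $v$. One algorithm attains $\Gamma$ up to logarithmic factors, none of which multiplies $\ln(1/\delta)$. It requires only bounded variance, and it also replaces the confidence-independent logarithm in the earlier bound by an iterated logarithm. Conversely, every instance of a regular family can be modified, by worsening only arms that are expensive to certify, so that $\Gamma$ at most doubles and every algorithm needs $\Omega(\Gamma/\ln^3\Gamma)$ samples. For Gaussian arms with parameters in a compact range, our coefficient of $\ln(1/\delta)$ is optimal up to a constant on every instance.

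## 1 Introduction

A *stochastic multi-armed bandit* is a collection of unknown distributions, called arms, from which a learner draws one sample at a time. The learner may be judged by the rewards it collects (*cumulative regret*) or only by its final recommendation (*pure exploration*). We work in the *fixed confidence*, or *PAC*, version of pure exploration, where the recommendation must be right with probability $1-\delta$ and the cost is the number of samples (Even-Dar *et al.* 2006; Mannor and Tsitsiklis 2004). Exact identification of the highest mean is now well understood. The iterated-logarithm bounds of (Karnin *et al.* 2013; Jamieson *et al.* 2014) have been sharpened to a gap-entropy formula (Aronow *et al.* 2026; Yao *et al.* 2026).

A high mean is of little use if the arm too often pays very little. For this reason, (David *et al.* 2018) restricts the comparison to arms that satisfy a quantile constraint, with one tolerance for the mean and another for the risk. Its main result (Theorem 5 there) is a high-probability bound of $\sum_kC_k\ln(6KH/\delta)$ samples for sub-Gaussian arms. Here $C_k$ is the cost of accepting or rejecting arm $k$, and $H\ge K$ is polynomial in the inverse tolerances. The lower bounds of that paper use different gaps and can be smaller by a polynomial factor.

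Later work on constrained arms has concentrated on exact identification. The bounds of (Katz-Samuels and Scott 2019) for polyhedral constraints and (Hou *et al.* 2022) for a variance constraint are again sums of per-arm costs, multiplied by at least $\ln(K/\delta)$. The algorithms of (Lardy *et al.* 2025) are optimal as $\delta\to0$. Tolerances change the problem because they create several correct answers. As $\delta\to0$, only the answer that is cheapest to verify matters (Degenne and Koolen 2019), but at a given $\delta$ it may be too expensive to find. The closest finite-confidence results concern one attribute per arm (Katz-Samuels and Jamieson 2020; Li and Cheung 2026). In our problem there are two attributes, and the mean that a candidate must reach depends on all the other arms. Our contributions are the following.

1) We give an algorithm with expected sample complexity $O\big(v\ln(1/\delta)+(v+W_v)\ln^3(v+W_v)\big)$, simultaneously for all $v$ (Section 4). This can be smaller than the earlier bound by a factor of order $K$. The same algorithm uses $O\big(S(\ln(1/\delta)+\ln\ln S)\big)$ expected samples, with $S\le\sum_k\max\{1,C_k\}$. This is the iterated-logarithm improvement left open in (David *et al.* 2018).

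2) We prove a local lower bound that matches $\Gamma$ up to logarithmic factors, at every $\delta\le1/20$ (Section 3.1).

3) We prove that the coefficient of $\ln(1/\delta)$ is optimal up to a constant on every Gaussian instance in a compact parameter range (Section 3.2).

Several ingredients are borrowed. Searching at constant confidence and then verifying is the scheme of (Karnin 2016). Avoiding a union bound by protecting only the best arm follows (Jamieson *et al.* 2014), recommending an arm in proportion to its pulls follows (Bubeck *et al.* 2009), and subsampling the arms follows (Katz-Samuels and Jamieson 2020). The lower bound uses the arm-swapping argument of (Simchowitz *et al.* 2017) and a picking sequence of the kind used in weighted fair division (Chakraborty *et al.* 2021).

## 2 Problem Formulation

The arms are $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Arm $k$ has distribution $\nu_k$, mean $\mu_k$, CDF $F_k$, and variance at most a known $\sigma^2$. This includes $\sigma$-sub-Gaussian arms. The learner is given $\alpha\in(0,1)$, $\beta\in\mathbb R$, tolerances $\epsilon_\mu\ge0$ and $0\le\epsilon_\rho<\alpha$, and $\delta\le1/20$. We write $L=\ln(1/\delta)$.

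Let $\rho_k(\alpha)=\inf\{x:F_k(x)\ge1-\alpha\}$. Arm $k$ is *feasible* if $\rho_k(\alpha)\ge\beta$, and *approximately feasible* if $\rho_k(\alpha-\epsilon_\rho)\ge\beta$. It is *correct* if it is approximately feasible and no feasible arm has mean above $\mu_k+\epsilon_\mu$.

As in (Hou *et al.* 2022), the learner is not promised a feasible arm, and abstaining is a correct answer when there is none. An algorithm is *$(\epsilon_\mu,\epsilon_\rho,\delta)$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. We denote by $T_k$ the number of pulls of arm $k$ and put $T=\sum_kT_k$. All sample complexity statements concern instances that have a feasible arm.

We represent arm $k$ by a point $z_k=(x_k,y_k)$. With $\vartheta(p)=\arcsin\sqrt p$, let
$$x_k=\mu_k/\sigma,\qquad y_k=\vartheta\big(\nu_k((-\infty,\beta))\big),$$
$$y^-=\vartheta(1-\alpha),\qquad y^+=\vartheta(1-\alpha+\epsilon_\rho),\qquad \epsilon=\epsilon_\mu/\sigma,\qquad\eta=y^+-y^-.$$
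Feasibility follows from $y_k<y^-$ and implies $y_k\le y^-$. The same holds for approximate feasibility and $y^+$.

For $z=(x,y)$ and $z'=(x',y')$, the amount by which $z'$ falls short of $z$ is
$$d(z,z')=\max\{x-x',\,y'-y\}.$$
We say that $z'$ *dominates* $z$ if $d(z,z')\le0$, and we denote by $s(z)$ the number of arms that dominate $z$. The function $d$ is 1-Lipschitz in each argument for the maximum norm $\|\cdot\|$. Finally, let $\psi(g)=\max\{1,g^{-2}\}$ for $g>0$ and $\psi(g)=\infty$ otherwise.

**Definition 1.** *For a level $\ell$, let $g_k(\ell)=\max\{\ell-x_k,\,y_k-y^-\}$ and $\Phi(\ell)=\sum_k\psi(g_k(\ell))$. The certification cost of arm $a$ is*
$$V_a=\psi(y^+-y_a)+\sum_{k\ne a}\psi\big(g_k(x_a+\epsilon)\big).\tag{1}$$
*With $\mathcal A_v=\{a:V_a\le v\}$, the search cost and the complexity of the instance are*
$$W_v=\min_{z:\,s(z)\ge1}\ \frac1{s(z)}\sum_{k\notin\mathcal A_v}\psi\big(d(z,z_k)\big),\qquad\Gamma=\min_v\{vL+W_v\}.\tag{2}$$

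Thus $V_a$ pays for showing that $a$ is approximately feasible and that each rival is either infeasible or not much better. The search cost pays for discarding the arms outside $\mathcal A_v$ while looking for one of the $s(z)$ arms that dominate $z$. Note that $V_a\ge K$, and that both minima reduce to finitely many choices.

**Example.** Let all means be equal and $2\eta\le\epsilon\le1$. Suppose $s$ arms are feasible with $y_k=y^-$, and the rest have $y_k=y^++\eta$. Then
$$\Gamma\asymp\Big(\frac K{\epsilon^2}+\frac1{\eta^2}\Big)L+\frac K{s\eta^2},$$
whereas the bound of (David *et al.* 2018) is at least $KL/\eta^2$. For $\eta=\epsilon/\sqrt K$ and $s\ge K/2$, the ratio is at least of order $K$.

Both our upper and lower bounds use the fact that $\mathcal A_v$ is approximately a quadrant.

**Lemma 2.** *Let $V_a\le v$ and $h=v^{-1/2}$.*

*(a) If $V_k>4v$, then $d(z_a,z_k)>h/4$.*

*(b) Let $\Phi(\ell)\le100v$, $m=\ell-\epsilon-2h$, and $u_k=\min\{x_k-m,\,y^+-y_k\}$. If $V_k>101v$, then $d(z_a,z_k)\ge u_a/9$.*

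*Proof.* (a) All $K$ arguments of $\psi$ in (1) are at least $h$. Suppose $k\ne a$ and $d(z_a,z_k)\le h/4$. Then
$$y^+-y_k\ge y^+-y_a-h/4,\qquad g_a(x_k+\epsilon)\ge g_k(x_a+\epsilon)-h/2,$$
and $g_l(x_k+\epsilon)\ge g_l(x_a+\epsilon)-h/4$ for every third arm $l$. Each argument in $V_k$ is therefore at least half of its counterpart in $V_a$, so $V_k\le4v$.

(b) If $u_k\ge2h$, then $V_k\le v+\Phi(\ell)\le101v$. Hence $u_k<2h$, and $d(z_a,z_k)\ge u_a-u_k>u_a-2h$. Adding eight times the inequality in (a) gives the claim. □

## 3 Lower Bounds

Section 3.1 treats the whole of $\Gamma$, and Section 3.2 treats the certification term for Gaussian arms. We use Lemma 1 of (Kaufmann *et al.* 2016). For instances $\nu,\tilde\nu$ with mutually absolutely continuous arms, an algorithm with $\mathbb E_\nu[T]<\infty$, and an event $E\subseteq\{T<\infty\}$ determined at stopping,
$$\sum_k\mathbb E_\nu[T_k]\,\mathrm{KL}(\nu_k,\tilde\nu_k)\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\tilde\nu}(E)\big),\tag{3}$$
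where kl is the binary relative entropy. If $T$ can be infinite under $\tilde\nu$, we apply the lemma to $\min\{T,n\}$ and let $n\to\infty$.

### 3.1 Lower Bound for Regular Families of Arms

Let $Z$ be a bounded open rectangle. A family $(P_z)_{z\in Z}$ is *regular* if each $P_z$ has coordinates $z$ and variance at most $\sigma^2$, and for some $A\ge1$,
$$|\ln(dP_z/dP_{z'})|\le A\|z-z'\|.$$
Hoeffding's lemma then gives $\mathrm{KL}(P_z,P_{z'})\le A^2\|z-z'\|^2/2$. An *instance of the family* has $\nu_k=P_{z_k}$, with $z_k$, $(x_k+\epsilon,y^-)$ and $(x_k,y^+)$ in $Z$ for all $k$.

For a $\sigma$-sub-Gaussian example, take the law of $\beta+\sigma((J+U)/2-I)$, where $U,I,J$ are independent and $U$ is uniform on $(0,1)$. Let $I$ and $J$ be Bernoulli with parameters $\sin^2y$ and $2(x-\beta/\sigma+\sin^2y)-1/2$. This family is regular on any rectangle on which both parameters stay bounded away from 0 and 1.

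**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\nu$ be an instance of a regular family with $\Gamma<\infty$, and let $N=c_0\Gamma/\ln^3\Gamma$. Then the family has an instance $\nu'$, with a feasible arm, such that:*

*(a) $z_k$ dominates $z'_k$ for every $k$, and $z'_k=z_k$ whenever $V_kL\le N$;*

*(b) $V'_k\le2V_k$ for every $k$, and $\Gamma'\le2\Gamma$;*

*(c) every $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct algorithm has $\mathbb E[T]\ge cN$ on some relabeling of $\nu'$, where $c>0$ depends only on the family.*

*Proof.* Put $v=N/L$ and $h=v^{-1/2}$. Lemma 4, proved after this theorem, says that a fast algorithm must usually return an arm that is cheap to certify. If $\mathcal A_v$ is empty, that lemma proves the theorem with $\nu'=\nu$. Otherwise $K\le v\le\Gamma$, and we hide each arm of $\mathcal A_v$ among expensive arms that resemble it.

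Call the arms outside $\mathcal A_{101v}$ *decoys*. For small $c_0$, we have $W_{101v}\ge\Gamma-101N\ge\Gamma/2$. We also have
$$\Phi(x_a+\epsilon)\le5v\qquad\text{for all }a\in\mathcal A_v.\tag{4}$$
To see this, suppose $g_a(x_a+\epsilon)=\max\{\epsilon,y_a-y^-\}\le h/2$. Then for every $k\ne a$,
$$d(z_a,z_k)\ge g_k(x_a+\epsilon)-h/2\ge g_k(x_a+\epsilon)/2.$$
This gives $W_v\le4v$ and $\Gamma\le5N$, which is false. So the term of $a$ in $\Phi(x_a+\epsilon)$ is at most $4v$, and (4) follows.

**Step 1: there are enough decoys.** Apply Lemma 2 with $\ell=\min_{a\in\mathcal A_v}x_a+\epsilon+h$, for which $\Phi(\ell)\le2v$. Every $a\in\mathcal A_v$ has $h\le u_a\le\pi/2$. Define
$$\tilde z_a=(x_a-u_a/18,\ y_a+u_a/18),\qquad s_a=s(\tilde z_a),\qquad w_a(k)=\psi(d(z_a,z_k)).$$
For a decoy $k$, Lemma 2 gives $w_a(k)\le16v$ and $d(\tilde z_a,z_k)\ge d(z_a,z_k)/2$. Hence
$$\sum_{k\text{ decoy}}w_a(k)\ge s_aW_{101v}/4\ge s_a\Gamma/8.\tag{5}$$

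Group the arms of $\mathcal A_v$ by the coordinate that attains the minimum in $u_a$ and by $\lfloor\log_{19/18}(u_a/h)\rfloor$. There are $O(\ln\Gamma)$ groups. Order each group from best to worst in the other coordinate. If $a$ is $i$-th in its group, then the first $i$ arms all dominate $\tilde z_a$, so $s_a\ge i$. Consequently
$$\Lambda\triangleq\sum_{a\in\mathcal A_v}1/s_a=O(\ln^2\Gamma).$$

**Step 2: why the other arms are expensive.** Let $\Phi^-(\ell)$ be the sum $\Phi(\ell)$ with its largest term omitted. Every $b\notin\mathcal A_v$ is of at least one of the following types.

- Type 1: $\psi(y^+-y_b)>v/4$.
- Type 2: $\Phi^-(x_b+\epsilon)>v/4$.
- Type 3: $\Phi^-(x_b+\epsilon)\le v/4$, and $\psi(g_e(x_b+\epsilon))>v/2$ for some $e\ne b$.

The arm $e$ is the same for all $b$ of type 3. Indeed, two different such arms would both have terms above $v/2$ at the lower of the two levels. Let $\ell^*$ be the largest $x_b+\epsilon$ among arms of type 2, and let $f$ be an arm with the largest term in $\Phi(\ell^*)$. If a type is absent, the instructions below that concern it are skipped. Let $(v^*,z^*)$ attain the minima in (2).

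**Step 3: construction of $\nu'$.** First *freeze* $e$, $f$ and one feasible arm. Then list the pairs $(a,i)$, with $a\in\mathcal A_v$ and $i\ge1$, in increasing order of $is_a$. For each pair in turn, take three actions on the decoys not yet frozen or assigned, until none is left:

1. Freeze the one with the largest term in $\Phi(\ell^*)$.
2. Freeze one that dominates $z^*$, if there is any.
3. *Assign* to $a$ the one with the largest $w_a(k)$.

A decoy $k$ assigned to $a$ is moved to $z'_k=(\min\{x_k,x_a\},\max\{y_k,y_a\})$, so that $\|z'_k-z_a\|=d(z_a,z_k)$. All other arms stay in place. This defines $\nu'$ and proves (a).

The certification cost of an unmoved arm cannot increase. For a moved arm, (4) gives $V'_k\le V_k+6v\le2V_k$. By action 2, at least half of the arms that dominate $z^*$ stay in place. Evaluating (2) for $\nu'$ at $(2v^*,z^*)$ now gives $\Gamma'\le2\Gamma$, which proves (b).

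Next, we claim that
$$V'_b>v/8\qquad\text{for all }b\notin\mathcal A_v.\tag{6}$$
For type 1 this holds because $y_b'\ge y_b$, and for type 3 because $e$ is frozen and $x_b'\le x_b$. By action 1, the unmoved arms other than $f$ carry at least half of $\Phi^-(\ell^*)$. Since $f$ is unmoved and has the largest term, the same is true of the unmoved arms other than $b$. This settles type 2.

The pair $(a,i)$ has position at most $is_a\Lambda$ in the list. By the end of its turn, at most $3+3is_a\Lambda\le in_a$ decoys have been used, where $n_a=\lceil6s_a\Lambda\rceil\le7s_a\Lambda$. So the $i$-th decoy assigned to $a$ has weight at least the $(in_a)$-th largest value of $w_a$ over the decoys, whenever that value exists. Summing over $i$ and using (5),
$$\sum_{k\text{ assigned to }a}w_a(k)\ge\frac{s_a\Gamma}{8n_a}-16v\ge\frac\Gamma{56\Lambda}-16v.\tag{7}$$

**Step 4: the decoys must be sampled.** Precede the algorithm by a uniformly random relabeling. It remains correct, and its cost becomes the average cost over relabelings. Let $\pi_k$ be the probability that it returns $k$ on $\nu'$. By Lemma 4 and (6), either (c) already holds or $\sum_{a\in\mathcal A_v}\pi_a\ge1/2$. Assume the latter.

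Fix a decoy $k$ assigned to $a$. Put $\theta=A\,d(z_a,z_k)$ and $n=\lfloor1/(16\theta^2\ln(4K))\rfloor$. Let $E$ be the event that, before requesting pull $n+1$ of arm $k$, the algorithm returns $a$ or requests pull $n+1$ of arm $a$. Let $\tilde{\mathbb P}$ refer to $\nu'$ with these two arms exchanged. Then
$$\mathbb P(E)\ge\pi_a-\mathbb P(T_k>n),\qquad\tilde{\mathbb P}(E)\le\pi_k+\mathbb P(T_k>n),$$
where the second inequality uses the symmetry of the algorithm.

The event $E$ depends on the two arms only through their first $n$ rewards. The log-likelihood ratio of these rewards is a sum of $2n$ independent terms in $[-\theta,\theta]$, with total mean at most $n\theta^2\le1/2$. By Hoeffding's inequality, it exceeds 1 with probability at most $1/(4K)$. Hence $\mathbb P(E)\le3\tilde{\mathbb P}(E)+1/(4K)$, and
$$4\,\mathbb P(T_k>n)\ge\big(\pi_a-\tfrac1{4K}\big)_+-3\pi_k.$$
Multiply this by $w_a(k)$ and sum over all assigned decoys. We have $w_a(k)\le16A^2\ln(4K)(n+1)$ and $\sum_{a\in\mathcal A_v}(\pi_a-\frac1{4K})_+\ge1/4$, so (7) yields
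$$64A^2\ln(4K)\,\mathbb E[T]\ge\frac14\Big(\frac\Gamma{56\Lambda}-16v\Big)-48v\ge\frac\Gamma{448\Lambda}.$$
For small $c_0$, the bracket is positive and the last inequality holds, because $v\le N$. Since $K\le\Gamma$, (c) follows. □

It remains to prove the lemma. We say that an instance is *$A_0$-perturbable* if, for all $k$ and $a$, arm $k$ can be replaced in each of two ways:

- **(R1)** by a feasible arm with mean above $\mu_a+\epsilon_\mu$, with $\inf\mathrm{KL}(\nu_k,\cdot)\le A_0/\psi(g_k(x_a+\epsilon))$;
- **(R2)** by an arm that is not approximately feasible, with $\inf\mathrm{KL}(\nu_k,\cdot)\le A_0/\psi(y^+-y_k)$.

Every instance of a regular family is perturbable, with $A_0$ depending only on $A$ and the diameter of $Z$. It suffices to move $z_k$ just inside the required region.

**Lemma 4.** *On an $A_0$-perturbable instance with a feasible arm, an $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct algorithm with $\mathbb E[T]<\infty$ returns, with probability at least $1/2$, an arm $a$ with $V_a\le CA_0\mathbb E[T]/L$. The constant $C$ is absolute.*

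*Proof.* Let $\lambda=\mathrm{kl}(1/8,\delta)=\Omega(L)$ and $n=A_0\mathbb E[T]/\lambda$. Let $\mathcal U_1$ be the set of arms for which the first term in (1) exceeds $n$, and $\mathcal U_2$ the set for which the sum in (1) exceeds $n$.

Suppose the output lies in $\mathcal U_1$ with probability at least $1/8$. Apply (R2) to all of $\mathcal U_1$. Then (3) gives $\lambda\le\sum_{k\in\mathcal U_1}A_0\mathbb E[T_k]/\psi(y^+-y_k)<\lambda$, a contradiction.

Suppose the output lies in $\mathcal U_2$ with probability at least $1/4$. If some arm of $\mathcal U_2$ is returned with probability at least $1/8$, call it $a$. Otherwise let $a$ have the highest mean in $\mathcal U_2$. In both cases, for each $k\ne a$, the output is with probability at least $1/8$ an arm other than $k$ with mean at most $\mu_a$. Replacement (R1) turns this event into an error, so $\psi(g_k(x_a+\epsilon))\le A_0\mathbb E[T_k]/\lambda$. Summing over $k$ contradicts $a\in\mathcal U_2$.

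The algorithm abstains with probability at most $\delta$. It therefore returns an arm with $V_a\le2n$ with probability at least $1-3/8-\delta>1/2$. □

### 3.2 Lower Bound for Gaussian Arms

The certification term requires neither a modified instance nor a relabeling. Let $V=\min_aV_a$.

**Theorem 5.** *Fix $R\ge2$. Suppose that $\epsilon\le R$ and $1/R\le\alpha-\epsilon_\rho\le\alpha\le1-1/R$. Let $\nu_k=\mathcal N(\mu_k,\sigma_k^2)$, with $\sigma/R\le\sigma_k\le\sigma$ and $|\mu_k-\beta|\le R\sigma$. Then every $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct algorithm has $\mathbb E[T]\ge cVL$, where $c>0$ depends only on $R$.*

*Proof.* Translating an arm by $\sigma u$ costs divergence at most $R^2u^2/2$. It changes $x_k$ by $u$ and moves $y_k$ in the opposite direction. The initial value of $(\beta-\mu_k)/\sigma_k$, and its values at $y_k=y^\pm$, lie in a compact interval determined by $R$. On that interval, $|dy_k/du|$ is bounded below.

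Thus (R1) needs an upward translation of size $O(g_k(x_a+\epsilon)_+)$, and (R2) a downward one of size $O((y^+-y_k)_+)$, plus an arbitrarily small amount. These gaps are bounded in terms of $R$. The instance is therefore $A_0(R)$-perturbable, and Lemma 4 applies. □

## 4 Algorithm

Algorithm 1 runs in stages of doubling length. Each stage proposes two arms and tries to certify them with fresh samples. Theorem 6 bounds its cost in terms of (2), and also in terms of
$$S=\sum_k\psi(D_k),\qquad D_k=\max\big\{x^*-x_k,\ y_k-y^-,\ \min\{\epsilon,\,y^+-y_k\}\big\},$$
where $x^*$ is the largest $x_k$ of a feasible arm.

When no arm has an atom at $\beta$, the constant $C_k$ of (David *et al.* 2018) equals $4/D_k^2$ computed with the identity in place of $\vartheta$. Since $\vartheta'\ge1$, we have $S\le\sum_k\max\{1,C_k\}$. The truncation at 1 is immaterial when the mean gaps are at most $2\sigma$, as for rewards in $[0,1]$ with $\sigma=1/2$. The map $\vartheta$ gives a further gain at extreme quantiles, since $\eta^{-2}\le4(1-\alpha+\epsilon_\rho)/\epsilon_\rho^2$.

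The algorithm is built from three routines. Each uses fresh samples and a failure parameter $\gamma\le1/100$.

**Queries.** A *query* of arm $k$ at scale $r\in\{0,1,\dots\}$ has *radius* $\varrho=2^{-r}$ and *work* $4^r$. It returns a point $(\hat x,\hat y)$, called *accurate* if it is within $\varrho$ of $z_k$. By Lemma 7, $O(4^r\ln(1/\gamma))$ pulls make it accurate with probability at least $1-\gamma$.

**Climb$(\mathcal S,t,B)$.** Give every arm of $\mathcal S$ the index $+\infty$. Repeatedly query an arm of largest index at its next scale, starting from 0. Set its index to $\hat x+2\varrho$ if $\hat y-2\varrho\le t$, and to $-\infty$ otherwise. Stop at the first request that would take the total work above $B$, without executing it. There are two outputs:

- the *level* is the smallest value that the largest index has taken;
- the *arm* is the one for which the $\tau$-th unit of work was requested, with $\tau$ uniform on $\{1,\dots,B\}$.

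*Mirrored* Climb is the same routine in the coordinates $(-y,-x)$. It looks for low risk subject to a bound on the mean. This change of coordinates preserves $d$.

**Certify$(b,B)$.** Query $b$ at scale $\lfloor\log_4B\rfloor$, with radius $\varrho_0$. Reject unless $\hat y+2\varrho_0<y^+$, and put $\ell=\hat x-\varrho_0+\epsilon$. Then query each $k\ne b$ at scales $0,1,\dots$ until its answer satisfies $\max\{\ell-\hat x,\hat y-y^-\}>2\varrho$. Accept if this loop finishes within total work $B$. Reject as soon as it would exceed $B$.

Let $\xi=\min\{\epsilon,\eta/2\}$ and $t^\circ=y^-+\xi/2$.

---

**Algorithm 1** Find-and-Certify

**for** $j=\lceil\log_2L\rceil,\lceil\log_2L\rceil+1,\dots$ **do**

Set $B=\lceil2^j/(L+\ln j)\rceil$, $\bar v=\lceil2^j/(L+j^3)\rceil$, $\bar w=\lceil2^j/j^3\rceil$ and $h=\bar v^{-1/2}$.

1. Let $b_1$ be the arm of Climb$(\mathcal K,t^\circ,B)$.
2. Let $\ell$ be the level of Climb$(\mathcal K,y^-,100\bar v)$, and $m=\ell-\epsilon-2h$. If $\ell$ is infinite, go to line 5.
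3. For $i=0,\dots,j$, form $\mathcal S_i$ by including each arm independently with probability $2^{-i}$. For each nonempty $\mathcal S_i$ and each $u\le2$ of the form $h(19/18)^n$, $n\ge0$, record the arms of Climb$(\mathcal S_i,y^+-u,\bar w)$ and of mirrored Climb$(\mathcal S_i,-m-u,\bar w)$.
4. Run Certify$(b,10^8\bar v)$ on every recorded arm $b$. Let $b_2$ be the first one accepted, if any.
5. Run Certify$(b,10^{16}B)$ on $b_1$, and on $b_2$ if it is defined. If one is accepted, **return** it.

Lines 1 and 5 use $\gamma=\delta/(100j^3)$. Lines 2–4 use $\gamma=1/(100M)$, where $M=O(j^2\bar w)$ is the total work that their budgets allow.

---

**Theorem 6.** *For arms of variance at most $\sigma^2$, Algorithm 1 is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct. There is an absolute constant $C$ such that, whenever a feasible arm exists, both*
$$\mathbb E[T]\le C\min_v\big\{vL+(v+W_v)\ln^3(v+W_v)\big\}\tag{8}$$
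*and*
$$\mathbb E[T]\le CS\,(L+\ln\ln S)\tag{9}$$
*hold. In particular, $\mathbb E[T]=O(\Gamma\ln^3\Gamma)$, and $\mathbb E[T]$ is finite when both tolerances are positive.*

*Proof.* We use Lemmas 7–9, given at the end of this section. By Lemma 9(a), stage $j$ returns a wrong arm with probability at most
$$2\big(2+\log_4(10^{16}B)\big)\frac{\delta}{100j^3}\le\frac{0.3\,\delta}{j^2},$$
since $j\ge2$ and $B\le2^j$. Summing over $j$ proves correctness.

Lines 1 and 5 use $O(B(L+\ln j))$ pulls, and lines 2–4 use $O(j^3\bar w)$. So stage $j$ uses $O(2^j)$ pulls. The stages are independent. If every stage from $j^*$ on stops with probability at least $3/4$, then
$$\mathbb E[T]=O\Big(2^{j^*}\sum_{i\ge0}2^i4^{-i}\Big)=O(2^{j^*}).$$
We exhibit such a $j^*$ for each bound.

**Case 1) The bound (8).** Fix $v$ with $W_v<\infty$, and a point $z$ that attains $W_v$. The $s=s(z)$ arms that dominate $z$ all lie in $\mathcal A_v$, since the sum in (2) is finite. Once $2^j$ exceeds a suitable multiple of the expression in (8), we have $\bar v\ge v$ and $\bar w\ge10^6W_v$. Consider such a stage.

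With probability at least $0.99$, all answers in lines 2–4 are accurate. Suppose that those in line 2 are. Every $a\in\mathcal A_v$ has $\Phi(x_a+\epsilon+h)\le2\bar v$. By Lemma 8(b), the level $\ell$ is finite, $\ell\le x_a+\epsilon+h$, and $\Phi(\ell)\le100\bar v$. Lemma 2(b) therefore applies with $\bar v$, and $h\le u_a\le\pi/2$.

Since $K\le\bar v\le2^j$, some $i\le j$ satisfies $\min\{1,4/s\}\le2^{-i}\le8/s$. With probability at least $1-e^{-4}>0.98$, the set $\mathcal S_i$ contains an arm $a$ that dominates $z$. Take the largest grid value $u\le u_a$, so that $u_a-u\le u_a/18$.

If $u_a=y^+-y_a$, consider the ordinary Climb for $(i,u)$ and put $\tilde z=(x_a,y^+-u)$. Otherwise consider the mirrored one and put $\tilde z=(m+u,y_a)$. In both cases $a$ meets the threshold of that Climb, and $\|\tilde z-z_a\|\le u_a/18$. By Lemma 2(b), every $k\notin\mathcal A_{101\bar v}$ satisfies
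$$d(\tilde z,z_k)\ge d(z_a,z_k)/2\ge d(z,z_k)/2.$$
Moreover,
$$\mathbb E\sum_{k\in\mathcal S_i\setminus\mathcal A_v}\psi(d(z,z_k))=2^{-i}sW_v\le8W_v.$$
By Lemma 8(a), the probability that such an $a$ exists and this Climb records an arm outside $\mathcal A_{101\bar v}$ is at most $0.01+1600W_v/\bar w\le0.02$.

A recorded arm of $\mathcal A_{101\bar v}$ is accepted in line 4 with probability at least $0.98$, by Lemma 9(b). Then $b_2$ is defined. If the answers in line 4 are accurate, Lemma 9(c) gives $V_{b_2}\le2\cdot10^8\bar v$. Since $B\ge\bar v$, line 5 accepts such an arm with probability at least $0.98$. The failure probabilities add up to less than $1/4$.

**Case 2) The bound (9).** We may assume $S<\infty$, so that all $D_k>0$. Every $D_k$ is at least $\xi$, because one of $y_k-y^-$ and $y^+-y_k$ is at least $\eta/2$. Let $a$ have the highest mean among the arms with $y_a\le t^\circ$, so that $x_a\ge x^*$. Let
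$$\mathcal B=\{k:d((x_a,t^\circ),z_k)\ge D_k/4\}.$$
By Lemma 8(a), $\mathbb P(b_1\in\mathcal B)\le0.01+800S/B$.

We claim that $V_b\le16S$ for every $b\notin\mathcal B$. An arm with $D_k=x^*-x_k$ belongs to $\mathcal B$. So does an arm with $D_k=y_k-y^-$, since then $y_k-t^\circ=D_k-\xi/2\ge D_k/2$. Hence $D_b=\min\{\epsilon,y^+-y_b\}$. This gives $\psi(y^+-y_b)\le\psi(D_b)$ and $x_b>x_a-\epsilon/4$. Now let $k\ne b$.

- If $y_k\le t^\circ$, then $x_k\le x_a$, and $g_k(x_b+\epsilon)\ge\max\{x_a-x_k+3\epsilon/4,\,y_k-y^-\}\ge3D_k/4$.
- If $y_k>t^\circ$, then $\min\{\epsilon,y^+-y_k\}\le2\xi\le4(y_k-y^-)$, and $g_k(x_b+\epsilon)\ge\max\{x^*-x_k,\,y_k-y^-\}\ge D_k/4$.

The claim follows. By Lemma 9(b), a stage with $B\ge10^5S$ stops with probability at least $3/4$. This condition holds once $2^j$ exceeds a suitable multiple of $S(L+\ln\ln S)$. Finally, $S\le K\psi(\xi)$ is finite when both tolerances are positive. □

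**Lemma 7.** *(a) A query at scale $r$ can be made accurate with probability at least $1-\gamma$ using $O(4^r\ln(1/\gamma))$ pulls.*

*(b) Suppose an arm is queried at scales $0,1,\dots$, and that on an event $\mathcal E$ no request follows an accurate answer with $3\varrho<g$. Then the work $w$ requested for this arm satisfies $\mathbb E[w\mathbf 1_{\mathcal E}]\le50\psi(g)$. On $\mathcal E$, if all its answers are accurate, then $w\le50\psi(g)$.*

*Proof.* (a) Consider a block of $n=4^{r+1}$ pulls. By Chebyshev's inequality, its estimate of $x_k$ errs by more than $2^{-r}$ with probability at most $1/4$. For the other coordinate, Jensen's inequality gives
$$\mathrm{kl}(p',p)\ge-2\ln\cos(\vartheta(p')-\vartheta(p))\ge(\vartheta(p')-\vartheta(p))^2.$$
By the Chernoff bound, the plug-in estimate of $y_k$ errs by more than $2^{-r}$ with probability at most $2e^{-4}<1/4$. Take coordinatewise medians over an odd number of blocks, at least $8\ln(2/\gamma)$, and apply Hoeffding's inequality.

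(b) We may assume $g>0$. The first scale $r_1$ with $3\cdot2^{-r_1}<g$ has $4^{r_1}\le36\psi(g)$. On $\mathcal E$, a request at scale $r_1+i$ requires $i$ consecutive inaccurate answers. Both claims follow from $4^{r_1}\big(4/3+\sum_{i\ge1}(4\gamma)^i\big)\le50\psi(g)$. □

**Lemma 8.** *(a) Let $a\in\mathcal S$ have $y_a\le t$, and let $\mathcal B\subseteq\mathcal S$. The arm of Climb$(\mathcal S,t,B)$ lies in $\mathcal B$ with probability at most*
$$(1+\log_4B)\gamma+\frac{50}B\sum_{k\in\mathcal B}\psi\big(d((x_a,t),z_k)\big).$$
*(b) Suppose a feasible arm exists, $50\Phi(\ell_0)\le B$, and all answers in Climb$(\mathcal K,y^-,B)$ are accurate. Then its level $\ell$ satisfies $x^*\le\ell\le\ell_0$ and $\Phi(\ell)\le B$.*

*Proof.* (a) Arm $a$ receives at most $1+\log_4B$ answers. Let $\mathcal E$ be the event that all of them are accurate. On $\mathcal E$, its index never drops below $x_a$. An accurate answer for $k$ with $3\varrho<d((x_a,t),z_k)$ puts the index of $k$ below $x_a$, so on $\mathcal E$ that arm is not selected again. Apply Lemma 7(b) and the uniformity of $\tau$.

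(b) An arm that has received an answer with $3\varrho<g_k(\ell_0)$ has index below $\ell_0$. By Lemma 7(b), the requests made before the largest index first falls to $\ell_0$ or below have total work at most $50\Phi(\ell_0)\le B$. They are all executed, so $\ell\le\ell_0$. The index of a best feasible arm stays at least $x^*$, so $\ell\ge x^*$.

Consider a moment when the largest index equals $\ell$, and let $\varrho_k$ be the latest radius of arm $k$. Each arm has $x_k+\varrho_k\le\ell$ or $y_k-\varrho_k>y^-$. Thus $g_k(\ell)\ge\varrho_k$, and $\Phi(\ell)\le\sum_k\varrho_k^{-2}\le B$. □

**Lemma 9.** *(a) Certify$(b,B)$ accepts an incorrect arm with probability at most $(2+\log_4B)\gamma$.*

*(b) If $B\ge10^5V_b$, it accepts with probability at least $0.98$.*

*(c) If it accepts and all its answers are accurate, then $V_b\le2B$.*

*Proof.* Suppose it accepts and the answer for $b$ is accurate. Then $y^+-y_b>\varrho_0$ and $\ell\le x_b+\epsilon$. Any $k\ne b$ whose last answer is accurate, with radius $\varrho_k$, has $g_k(x_b+\epsilon)>\varrho_k$. Summing $\varrho_0^{-2}$ and the $\varrho_k^{-2}$ gives (c).

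For (a), it suffices that this last inequality hold for one fixed best feasible arm, if that arm differs from $b$. That arm and $b$ together receive at most $2+\log_4B$ answers.

For (b), note that $\varrho_0\le2/\sqrt B\le V_b^{-1/2}/4$. If the answer for $b$ is accurate, the first test is passed, and $g_k(\ell)\ge g_k(x_b+\epsilon)/2$ for all $k\ne b$. By Lemma 7(b), the expected work of the loop is at most $200V_b$. Markov's inequality completes the proof. □

## 5 Discussion and Concluding Remarks

On the relabelings of the instance $\nu'$ of Theorem 3, Algorithm 1 is optimal up to logarithmic factors, even against algorithms that know $\nu'$ up to its labels. For the confidence term we have more. Lemma 2(a) gives $W_{4V}\le16KV$, so (8) is $O(VL)$ once $L\ge K\ln^3(KV)$. In that range, Theorem 5 and Lemma 4 show that the algorithm is optimal up to a constant on each Gaussian or regular instance that they cover.

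Our results have some limits. Theorem 3 concerns a worsened version of $\nu$, and we do not claim that $\Gamma$ bounds from below the cost of an algorithm tailored to $\nu$ alone. The powers of the logarithm and the large numerical constants have not been optimized. For exact identification without a constraint, the bounds of (Aronow *et al.* 2026; Yao *et al.* 2026) remain sharper. It would be interesting to reach their constant-factor precision for the search term.

Finally, our bounds hold in expectation. Alternating pulls between Algorithm 1 and the algorithm of (David *et al.* 2018), each run at confidence $\delta/2$, retains our bounds together with their high-probability guarantee for sub-Gaussian arms, up to constant factors.

## References

P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. In *Algorithmic Learning Theory*, 2009.

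M. Chakraborty, A. Igarashi, W. Suksompong, and Y. Zick. Weighted envy-freeness in indivisible item allocation. *ACM Transactions on Economics and Computation*, 9(3), 2021.

Y. David, B. Szörényi, M. Ghavamzadeh, S. Mannor, and N. Shimkin. PAC bandits with risk constraints. In *International Symposium on Artificial Intelligence and Mathematics*, 2018.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In *Advances in Neural Information Processing Systems*, 2019.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Y. Hou, V. Y. F. Tan, and Z. Zhong. Almost optimal variance-constrained best arm identification. arXiv:2201.10142, 2022.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In *Conference on Learning Theory*, 2014.

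Z. Karnin. Verification based solution for structured MAB problems. In *Advances in Neural Information Processing Systems*, 2016.

Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *International Conference on Machine Learning*, 2013.

J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. In *Artificial Intelligence and Statistics*, 2020.

J. Katz-Samuels and C. Scott. Top feasible arm identification. In *Artificial Intelligence and Statistics*, 2019.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

T. Lardy, C. Katsimerou, and W. M. Koolen. Constrained best arm identification. In *Advances in Neural Information Processing Systems*, 2025.

Z. Li and W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

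S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Conference on Learning Theory*, 2017.

J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
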